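# One Exponential per Departure: Query-Based Collaborative Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In query-based collaborative reinforcement learning, a learner holds a fixed log of trajectories and may query a simulator at any state, but the simulator plays only the actions of a fixed collaborator. In tabular problems the two sources add their sample counts. We determine what replaces this rule in arbitrarily large state spaces, when the learner knows only a function class containing $Q^\star$. Call a step a *departure* if the collaborator would never take it. Suppose that trajectories contain at most $k$ departures and that the log covers departures with density ratio $C$. For $k=1$, polynomially many trajectories and queries suffice. For $k\ge2$, the worst-case number of logged trajectories needed to find an $\epsilon$-optimal policy is $\epsilon^{-\theta}$. The exponent $\theta$ is $\Theta(C)$ for $k=2$, $e^{\Theta(C)}$ for $k=3$, $e^{e^{\Theta(C)}}$ for $k=4$, and so on. The lower bound holds with two actions, two candidate functions and unlimited queries. The matching upper bound is independent of the horizon and the number of states, and rests on a new $L_p$ inequality for nilpotent Markov kernels. The same arguments give tower-type bounds for ordinary offline reinforcement learning in time-homogeneous episodic problems.

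## 1 Introduction

A log of past decisions and a simulator often describe different parts of a decision problem. A clinical simulator may reproduce standard care for any patient, while the only evidence about a rare intervention lies in a hospital's records. A good treatment plan may alternate between the two, so that neither source contains even one trajectory of it.

Zhang et al. (2026) formalize this situation as *query-based collaborative reinforcement learning*. The learner names a state, a fixed collaborator chooses the action, and a simulator returns the outcome. Actions that the collaborator never chooses must be learned from the log. Their tabular theory pools the two sources row by row, and its guarantees deteriorate with the number of states. They leave function approximation open.

In applications states rarely repeat, so the sources can be joined only through a function class. The basic assumption is *realizability*: the class contains the optimal action-value function $Q^\star$. With a complete simulator, realizability and coverage give polynomial sample complexity (Mhammedi et al., 2024). With logged data alone they do not (Foster et al., 2022; Jia et al., 2024). Collaboration lies between these cases, and we ask:

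*If the simulator handles all but a few steps of each trajectory, and the log covers those steps, how large must the log be?*

Let $k$ bound the number of these steps, which we call departures, and let $C$ be the coverage ratio. The tabular benchmark of Zhang et al. suggests about $kC/\epsilon^2$ trajectories. The usual accounting of error amplification suggests $C^{O(k)}/\epsilon^2$. Both are far too small. The answer is given by the tower function
$$\mathrm{tw}_0(x)=x,\qquad \mathrm{tw}_{j+1}(x)=\exp(\mathrm{tw}_j(x)).$$

**Contributions.**

- **A tower lower bound.** For $k\ge2$, every learner needs $\epsilon^{-\mathrm{tw}_{k-2}(\Omega(C))}$ logged trajectories when the horizon is long, however many queries it makes. Two departures already force an exponential dependence on $C$. At constant $C$ and $\epsilon$, only $\log^*H+2$ departures force an exponential dependence on the horizon $H$.
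- **A matching algorithm.** We give an algorithm that needs $\epsilon^{-\mathrm{tw}_{k-2}(O(kC))}\log(|\mathcal F|/\delta)$ logged trajectories, for every horizon and state space. The two towers have the same height, and for fixed $k$ their top entries agree up to a constant.
- **Conditions that remove the tower.** If states display a count of the remaining departures, the cost at constant accuracy falls to $C^{\Theta(k)}$. With one departure, or with Bellman completeness, it is polynomial.
- **A consequence for offline learning.** Consider time-homogeneous problems whose episodes last at most $k$ steps, with transitions sampled from a behavior policy. Under realizability and concentrability, the sample complexity is bounded independently of the state space, but it is a tower of height $k-O(1)$.

## 2 Related Work

**Collaborative and hybrid learning.** Our access model is that of Zhang et al. (2026). Hybrid methods with function approximation combine a log with unrestricted online interaction, typically under Bellman completeness (Song et al., 2023; Tan and Xu, 2024). Here some actions can never be tried, and the main results do not assume completeness.

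**Offline learning under realizability.** Chen and Jiang (2019) asked whether realizability and concentrability suffice. Xie and Jiang (2021) gave a positive answer under a stronger coverage condition. We use their idea of testing Bellman residuals against functions built from pairs of candidates.

Foster et al. (2022) gave a negative answer, using data distributions that no policy generates. For policy evaluation, Jia et al. (2024) showed that the difficulty is governed by coverage in an aggregated model. They proved a lower bound exponential in $H$ for trajectory data, with concentrability polynomial in $H$. From these two papers we take the device of hiding several types of state inside a cell on which every candidate is constant. Our arrangement of the cells, which keeps every true chain of departures short, is new.

Other work studies partial coverage (Liu et al., 2026), or assumes that the values of all policies are linear (Tkachuk et al., 2024; Zheng, 2026). We know of no earlier bound in terms of departures, and of no earlier tower-type bound in this literature.

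**Learning with resets.** Mhammedi et al. (2024) estimate Bellman residuals by resampling, and bound the cost of exploration by the coverability coefficient of Xie et al. (2023). We treat the collaborator's actions in the same way.

**Error propagation.** Analyses in $L_p$ go back at least to Munos (2007). They require a small Bellman residual in norm, which logged data cannot verify under realizability alone. Lemma 4.2 needs only one weighted average of the residual. It resembles the bound of Haagerup and de la Harpe (1992) on the numerical radius of a nilpotent Hilbert-space contraction, but our operator need not contract in any $L_p$ with $p<\infty$.

## 3 Setup

**MDPs.** We consider an MDP with horizon $H$ and finite, arbitrarily large state and action spaces. A state includes its stage, and a *row* is a pair $x=(s,a)$. The initial state $s_1$ is fixed; a known initial distribution can be handled by adding a stage. Rewards are nonnegative and sum to at most one in each episode. Policies may depend on the history, and $d^\pi(x)$ is the probability that $\pi$ visits $x$.

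For a function $f$ on rows, let $V_f(s)=\max_af(s,a)$, with $V_f=0$ after stage $H$. Let $\pi_f$ be the greedy policy, with ties broken by a fixed rule. Write $Pu(x)=\sum_{s'}P(s'\mid x)u(s')$. The Bellman residual of $f$ is
$$\mathcal E_f=f-r-PV_f .$$

**The two sources.** The learner receives $n_0$ independent trajectories of a behavior policy $\mu$. A query at a state $s$ returns an action $a\sim\pi^c(\cdot\mid s)$, together with a reward and next state drawn at $(s,a)$. The collaborator policy $\pi^c$ is known, and $p_{\min}$ is its smallest positive probability. The *unsupported* rows are
$$\mathcal U=\{(s,a):\pi^c(a\mid s)=0\}.$$
A *departure* is a visit to $\mathcal U$. Any other row can be sampled with at most $1/p_{\min}$ expected queries, by waiting for the desired action.

**Assumptions.** The learner knows $\mathcal F$, $C\ge1$, $C_{\rm cov}$ and $k$ such that the following hold.

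1. *Realizability.* $\mathcal F$ is a finite class of $[0,1]$-valued functions, and $Q^\star\in\mathcal F$.
2. *Complementary coverage.* For every policy $\pi$ and every $x\in\mathcal U$, we have $d^\pi(x)\le Cd^\mu(x)$. At each stage, the supported rows satisfy $\sum_{x\notin\mathcal U}\max_\pi d^\pi(x)\le C_{\rm cov}$.
3. *Few departures.* Under every policy, an episode contains at most $k$ departures almost surely.

The log need not cover the supported rows. The coefficient $C_{\rm cov}$ will affect only the number of queries.

**Objective.** A learner is $(\epsilon,\delta)$-PAC if it returns an $\epsilon$-optimal policy with probability at least $1-\delta$. We take $\epsilon\le1$ and $\delta\le1/3$, and seek the smallest $n_0$ that permits such a learner.

**Two optional conditions.** A *visible counter* is a known map $\mathcal U\to\{1,\dots,k\}$ that strictly decreases from each departure to the next. The constant map is a counter when $k=1$, and the stage provides one if we take $k=H$. Appending the number of past departures to the state also creates a counter, but it can destroy Assumption 2.

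The class is *complete on $\mathcal U$* if, for every $f\in\mathcal F$, some member of $\mathcal F$ equals $r+PV_f$ on $\mathcal U$.

## 4 A Key Inequality Guiding Algorithm Design

We first state the lower bound, and then the inequality that shows its mechanism to be the worst possible.

**Information-theoretic lower bound.**

**Theorem 4.1 (Lower bound).** *Let $k\ge2$, $C\ge2080$ and $\epsilon\le1/400$. Consider instances that satisfy Assumptions 1–3 with two actions, $|\mathcal F|=2$, $p_{\min}=1/2$ and $C_{\rm cov}=4$. The learner may know $\mu$ and make arbitrarily many queries.*

1. *For $H\ge5$, every $(\epsilon,1/3)$-PAC learner needs*
$$n_0>\min\bigl\{\epsilon^{-\mathrm{tw}_{k-2}(C/1200)},\ 2^{H/2-5}\bigr\}.$$
2. *For $H\ge2k+1$, it needs $n_0>\frac18\lfloor\sqrt{C/520}\rfloor^{k-1}$ even on instances with a visible counter.*

The difficulty comes from joining the sources. In the hard instances, the optimal policy alternates between an action found only in the log and one found only in the simulator. If the collaborator took the first with probability $1/2$, then $O(H/\epsilon^2)$ queries would suffice. If the behavior policy took the second with probability $1/2$, importance sampling would succeed with $O(2^k/\epsilon^2)$ trajectories.

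**The departure kernel.** Let $m$ be the restriction of $d^\mu$ to $\mathcal U$. For $g\in\mathcal F$, a *$g$-segment* follows $\pi_g$ from a given state until it selects an unsupported row or the episode ends. The simulator can generate segments.

Let $J_g(s,x)$ be the probability that the segment from $s$ exits at $x\in\mathcal U$. The substochastic kernel $K_g=PJ_g$ leads from one departure to the next. By Lemma C.1,
$$mK_g^k=0,\qquad mK_g^j\le kC\,m\quad(j\ge1).$$

Suppose that $g$ and $f$ satisfy the Bellman equation on supported rows, and put $\Delta=(g-f)_+$. If they also satisfied it on $\mathcal U$, we would have $\Delta\le K_g\Delta$, and hence $\Delta=0$ on the support of $m$. The log verifies this inequality only on average, against weights that the learner can compute. One such weight turns out to be enough.

**Lemma 4.2 (Coercivity of nilpotent kernels).** *Let $m$ be a finite measure on a finite set, and let $K$ be a substochastic kernel. Suppose that $mK^k=0$ and $mK^j\le\Lambda m$ for all $j\ge1$, where $k\ge2$ and $\Lambda\ge1$. If $p\ge\mathrm{tw}_{k-2}(48\Lambda)$, then every function $\Delta\ge0$ satisfies*
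$$\int\Delta^{p-1}K\Delta\,dm\le\Bigl(1-\frac1{4p}\Bigr)\int\Delta^p\,dm .$$

**Why a tower appears.** The following picture guides both proofs. An error passes the averaged tests if it grows by a factor of about $1+1/p$ along most transitions and falls along a few. A relative fall of size $u/p$ can then be hidden in a $1/u$ fraction of the data. This fall can lead to a region with $e^u$ times more logged mass, where the same flow is a much smaller fraction of the data. The next fall can therefore be about $e^u$ times larger. An error survives if this growth reaches size $p$, a fall to zero, within $k$ departures.

## 5 Algorithm Overview

The algorithm takes an exponent $p\ge1$ and has two parts. Appendix A gives all parameters.

**Screening with the log.** For each pair $g,f\in\mathcal F$, form the weight
$$\psi_{g,f}=(g-f)^{p-1}\,\mathbf 1\{g>f\}.$$
Discard any candidate whose Bellman residual on logged departures has a large average against one of these weights.

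**Round-wise querying.** The possible starting states are $s_1$ and the states that follow logged departures. In each round, choose the surviving pair $(g,f)$ with the largest empirical $L_p$ disagreement on these states. Simulate $g$-segments from them. At every supported row visited, estimate the residuals of all candidates by resampling, and discard those that fail.

**Stopping rule and output.** Stop when large residuals of $g$ and $f$ are rare on these segments, and return $\pi_g$. Lemma 4.2 then shows that this pair has small disagreement. It was the worst pair and $Q^\star$ is among the survivors, so $g$ is close to $Q^\star$ wherever the two sources meet.

## 6 Theoretical Guarantees

**Correctness and complexity.**

**Theorem 6.1 (Upper bound).** *Under Assumptions 1–3, the algorithm is $(\epsilon,\delta)$-PAC whenever $n_0\ge c\,G\log(|\mathcal F|/\delta)$. Here $c$ is a universal constant, and $G$ is as follows.*

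- *(a) For $k\ge2$, $G=(4k/\epsilon)^{3p}$ with $p=\mathrm{tw}_{k-2}(48kC)$.*
- *(b) With a visible counter, and in particular for $k=1$, $G=(2C)^{O(k)}/\epsilon^2$.*
- *(c) If $\mathcal F$ is complete on $\mathcal U$, $G=k^{10}C^6/\epsilon^2$.*

*The expected number of queries is at most $\mathrm{poly}(G,H,C_{\rm cov},\log(|\mathcal F|/\delta))/p_{\min}$.*

Part (a) is the main statement. Parts (b) and (c) use familiar error-propagation arguments in place of Lemma 4.2. Applying (b) with $k=H$ shows that $(2C)^{O(H)}\epsilon^{-2}\log(|\mathcal F|/\delta)$ trajectories always suffice. A cap exponential in $H$ is therefore unavoidable in Theorem 4.1.

**The minimax size of the log.** Let $n^\star$ be the least $n_0$ that permits $(\epsilon,1/3)$-PAC learning for all horizons, all state spaces and all classes with $|\mathcal F|\le F$.

**Corollary 6.2.** *For $k\ge2$, $C\ge2080$, $\epsilon\le1/400$ and $F\ge2$,*
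$$\epsilon^{-\mathrm{tw}_{k-2}(C/1200)}\ \le\ n^\star\ \le\ \epsilon^{-\mathrm{tw}_{k-2}(c'kC)}\log F,$$
*where $c'$ is a universal constant.*

This follows from Theorems 4.1 and 6.1(a), after absorbing the other factors into the top of the tower.

For comparison, Assumptions 2 and 3 give $\sum_{x\in\mathcal U}d^\pi(x)^2/d^\mu(x)\le kC$. The local quadratic certification threshold of Zhang et al. is thus $O(\sqrt{kC/n_0})$ on all these instances. No guarantee independent of the number of states can approach it under realizability alone.

**Ordinary offline learning.** Consider a time-homogeneous MDP whose episodes end within $k$ steps, with returns in $[0,1]$ and no simulator. Let $d^\pi(s,a)$ be the expected number of visits to $(s,a)$. Assume that $Q^\star\in\mathcal F$ and that $d^\pi\le Cd^\mu$ for all $\pi$. The data are independent transitions, with rows drawn in proportion to $d^\mu$.

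**Theorem 6.3 (Offline learning from transitions).** *Let $k\ge3$ and $\epsilon\le1/400$, and let $C$ exceed a universal constant. In this model,*
$$\epsilon^{-\mathrm{tw}_{k-2}(O(kC))}\log(|\mathcal F|/\delta)$$
*transitions suffice for $(\epsilon,\delta)$-PAC learning. For $|\mathcal F|=2$ and $\delta=1/3$, at least $\epsilon^{-\mathrm{tw}_{k-3}(\Omega(\sqrt C))}$ transitions are necessary.*

## 7 Summary

Under realizability, a log and a collaborator with complementary coverage can be combined using a log whose size depends on neither the horizon nor the number of states. Each departure after the first adds one exponential to that size. The tower arises because the first departure of a logged trajectory may have to stand in for a later departure of the target policy. When coverage holds separately for each departure number, a single exponential suffices.

These results are statistical: the algorithm enumerates pairs of candidates. We have not optimized its query count or the constants in the lower bound, and a factor $k$ separates the tops of the two towers. It also remains open what happens when only the expected number of departures is bounded.

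## Appendix A. Full Algorithm and Auxiliary Definitions

Choose the exponent $p$, an amplification constant $\Gamma$ and a set of weights $\Psi$ according to the case of Theorem 6.1.

| Case | $p$ | $\Gamma$ | $\Psi$ |
|---|---|---|---|
| (a) | $\mathrm{tw}_{k-2}(48kC)$ | $4p$ | all $\psi_{g,f}$ |
| (b) | $1$ | $(1+C)^k$ | all $\psi_{g,f}$ and all $\psi_{g,f}\mathbf 1\{\text{counter}=j\}$ |
| (c) | $1$ | $2kC$ | all $\psi_{g,f}$ |

With $c_0$ a sufficiently large universal constant, set
$$\eta=\frac{(\epsilon/4k)^p}{28k^2C^2\Gamma p},\qquad \tau=\frac\eta{4H},\qquad \bar\kappa=\frac{2(k+1)HC_{\rm cov}}\eta,\qquad T=\Bigl\lfloor\frac{2(k+1)\bar\kappa}\eta\Bigr\rfloor+1,$$
$$L=\Bigl\lceil\frac{c_0k^2T}{\eta^2}\log\frac{T|\mathcal F|}\delta\Bigr\rceil,\qquad L'=\Bigl\lceil\frac{c_0}{\tau^2}\log\frac{TLH|\mathcal F|}\delta\Bigr\rceil .$$

Let $\mathcal D$ be the multiset of logged departures $(x,R,s')$, and let $\mathbf 1_s$ denote the point mass at $s$. Define
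$$\widehat{\mathcal L}(\psi,f)=\frac1{n_0}\sum_{\mathcal D}\psi(x)\bigl(f(x)-R-V_f(s')\bigr),\qquad \widehat\nu=\mathbf 1_{s_1}+\frac1{n_0}\sum_{\mathcal D}\mathbf 1_{s'} .$$
Their expectations are $\int\psi\,\mathcal E_f\,dm$ and $\nu=\mathbf 1_{s_1}+mP$. The total masses $|\widehat\nu|$ and $|\nu|$ are at most $k+1$. Write $v_{g,f}=(V_g-V_f)_+$.

**Algorithm 1.**

1. Let $\mathcal V_1=\{f\in\mathcal F:|\widehat{\mathcal L}(\psi,f)|\le\eta\text{ for all }\psi\in\Psi\}$.
2. For $t=1,\dots,T$:
   - Choose $(g_t,f_t)\in\mathcal V_t^2$ maximizing $\int v_{g,f}^p\,d\widehat\nu$.
   - Simulate $L$ independent $g_t$-segments, with starting states drawn from $\widehat\nu/|\widehat\nu|$.
   - At each supported row visited, use $L'$ fresh transitions to compute an estimate $\widehat{\mathcal E}_f$ for every $f$.
   - Flag a segment if $|\widehat{\mathcal E}_{g_t}|>3\tau$ or $|\widehat{\mathcal E}_{f_t}|>3\tau$ at one of these rows. If the flagged fraction is at most $3\eta/|\widehat\nu|$, return $\pi_{g_t}$.
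   - Otherwise, obtain $\mathcal V_{t+1}$ by deleting every $f$ with $|\widehat{\mathcal E}_f|>\tau$ at a visited row.

If the candidates or the rounds run out, return an arbitrary policy.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 4.1

Fix integers $\beta\ge2$ and $u_1\ge8$. Let $u_{j+1}=2^{u_j}$ and $q=u_{k-1}$. Fix an integer $N$ with
$$1\le N\le q\log\frac1{20\epsilon},\qquad 2N+3\le H .$$
We construct instances with coverage ratio at most $R=65\beta^2u_1$ on which $n_0\le\beta^N/8$ trajectories do not suffice.

**Cells.** A cell is a pair of integers $z=(t,y)$ with $0\le y\le t\le N$. It contains $W$ states at stage $2t+2$, where $W$ is large. Let $M$ be the probability distribution on cells with $M(t,y)\propto\beta^{-t-y}$. The cells with $t=N$ have total probability at most $2\beta^{-N}$.

Choose a rational $\epsilon_0\in(4\epsilon,5\epsilon]$, put $\lambda_j=1-1/u_j$, and define
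$$E_t=\epsilon_0(1+1/q)^t,\qquad \varphi(y)=2-\sum_{j=1}^{k-2}2^{-j}\lambda_j^y,\qquad \Delta(t,y)=E_t\varphi(y).$$
The function $\varphi$ is nondecreasing with values in $[1,2]$. Hence $\epsilon_0\le\Delta\le10\epsilon\,e^{N/q}\le1/2$.

**The public part.** To *end* means to move to an absorbing state with zero reward.

- At $s_1$, the action *safe* pays $1/2$ and ends. The action *enter* draws a cell from $M$, waits until its stage, and moves to a uniformly random state in it.
- At a cell state, *quit* ends. The other action, *treat*, is described below.
- Each cell state with $t\ge1$ has its own *gate* at the preceding stage. At the gate, *continue* moves to that state and *quit* ends.
- Two outcome states, $+1$ and $-1$, pay $1$ and $0$ respectively and then end.

All other rewards are zero, and the two actions coincide at the remaining states. The collaborator quits at cell states and is uniform elsewhere, so $\mathcal U$ consists of the treat rows. The behavior policy enters, treats at cell states, and quits at gates.

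**The hidden part.** An instance is specified by a sign $\sigma\in\{\pm1\}$ and a type $j\in\{0,\dots,k-1\}$ for each cell state. For $t<N$, a state of type $j$ in the cell $(t,y)$ has the successor cell
$$\begin{cases}(t+1,\,y+1)&\text{if }j=0,\\ (t+1,\,y-u_j)&\text{if }1\le j\le k-2\text{ and }y\ge u_j.\end{cases}$$
In all other cases it has no successor.

Let $\Delta$ and $\Delta'$ be the values at the state's cell and its successor. If there is a successor, put
$$b_j=\frac{\Delta-\Delta'}{1-\Delta'}\ \text{ if }\Delta\ge\Delta',\qquad b_j=\frac{\Delta-\Delta'}{1+\Delta'}\ \text{ otherwise}.$$
With probability $|b_j|$, treating leads to the outcome $\sigma\,\mathrm{sign}(b_j)$. Otherwise it leads to the gate of a uniformly random state of type $j+1$ in the successor cell.

If there is no successor, put $b_j=\Delta$. Treating then leads to the outcome $\sigma$ with probability $(1+\Delta)/2$, and to $-\sigma$ otherwise.

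In every case,
$$b_j=\mathbb P(\text{outcome }\sigma)-\mathbb P(\text{outcome }-\sigma).\tag{1}$$
The type increases at each departure, so Assumption 3 holds.

**Realizability.** When there is a successor, $b_j+(1-|b_j|)\Delta'=\Delta$. Backward induction gives
$$Q^\star(s,\text{treat})=\tfrac12\bigl(1+\sigma\Delta(z)\bigr)\qquad\text{for every state }s\text{ in the cell }z,$$
and shows that treating and continuing are optimal. Thus $Q^\star$ depends only on $\sigma$, and we let $\mathcal F$ consist of these two functions.

The value of entering is $(1+\sigma\bar\Delta)/2$, where $\bar\Delta=\sum_zM(z)\Delta(z)>4\epsilon$. An $\epsilon$-optimal policy therefore takes the better action at $s_1$ with probability greater than $1/2$, and so reveals $\sigma$.

**Balancing the types.** We choose type proportions so that the $b_j$ average to zero in every cell with $t<N$. Start from
$$\alpha_j=\frac{2^{-j}}{32u_j}\quad(1\le j\le k-1),\qquad \alpha_0=1-\sum_{j\ge1}\alpha_j\ge\frac34 .$$
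Fix a cell $(t,y)$ with $t<N$, and let
$$S=\varphi(y+1)-\varphi(y)=\sum_{l=1}^{k-2}2^{-l}\lambda_l^y/u_l .$$
For type $0$ we have $\Delta'-\Delta\ge E_t(S+1/q)$ and $1+\Delta'\le3/2$. Hence
$$\alpha_0b_0\le-\tfrac12E_t(S+1/q).\tag{2}$$

Next let $1\le j\le k-2$. We use $\lambda_l^{u_l}\ge1/4$ for all $l$. If $y\ge u_j$, then
$$\varphi(y)-\varphi(y-u_j)=\sum_{l=1}^{k-2}2^{-l}\lambda_l^{y-u_j}(1-\lambda_l^{u_j})\le4\lambda_j^y+4u_jS .$$
For the terms with $l\le j$, this uses $\lambda_l^{y-u_j}\le\lambda_j^{y-u_j}\le4\lambda_j^y$. For those with $l>j$, it uses $\lambda_l^{-u_j}\le4$ and $1-\lambda_l^{u_j}\le u_j/u_l$. Since $b_j\le2(\Delta-\Delta')_+$ and $E_{t+1}\ge E_t$, we obtain
$$b_j\le8E_t(\lambda_j^y+u_jS).$$
This also holds for $y<u_j$, where $b_j\le2E_t\le8E_t\lambda_j^y$. Finally, $b_{k-1}\le2E_t$. Summing over the types gives
$$\sum_{j\ge1}\alpha_jb_j\le\tfrac12E_tS+\frac{E_t}{32q}.\tag{3}$$

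By (2) and (3), $\sum_j\alpha_jb_j<0$. Now transfer weight from type $0$ to type $k-1$. We have $b_{k-1}=\Delta$, and $b_j\ge-\Delta/q$ for $1\le j\le k-2$, so transferring all of it would make the sum positive. A partial transfer therefore gives positive rational proportions $\alpha_j(z)$ with
$$\sum_j\alpha_j(z)\,b_j=0.\tag{4}$$
In cells with $t=N$, keep the original proportions. Take $W$ to be a multiple of all the denominators. The family consists of both signs and all type assignments with exactly these proportions.

**Coverage.** The policy that always enters, treats and continues maximizes the probability of every state other than the absorbing one. The maximal state probabilities thus sum to at most two at each stage, and $C_{\rm cov}=4$ is valid.

Let $R_j$ be the largest ratio of this policy's occupancy to $d^\mu$ over treat rows of type $j$. Then $R_0=1$. The states of type $j+1$ in a cell receive mass from $s_1$ and from the type-$j$ states of at most one other cell. Comparing the masses of these cells gives
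$$R_1\le1+\frac{\beta^2}{\alpha_1}\le R,\qquad R_{j+1}\le1+R_j\frac{\alpha_j\beta^{1-u_j}}{\alpha_{j+1}}\le1+\frac{4R_j}{u_j}\le1+\frac{R_j}2\quad(1\le j\le k-2).$$
Hence $R_j\le R$ for all $j$.

**Indistinguishability.** All supported rows are the same throughout the family, so queries carry no information.

Draw the type assignment by permuting the state labels uniformly within each cell. A logged trajectory shows one cell state, followed by an outcome or a gate. Define its *skeleton* by replacing the state and the gate with their cells.

Let $\alpha_*=\min_{z,j}\alpha_j(z)$. The log names at most $2n_0$ cell states, directly or through gates. They are distinct except with probability $2n_0^2/(W\alpha_*)$. Given the skeletons and distinctness, their labels are uniformly random distinct labels in the indicated cells, for either sign.

The probability of moving to each successor cell does not depend on $\sigma$. By (1) and (4), the two outcomes are equally likely in each cell with $t<N$. The law of a skeleton therefore depends on $\sigma$ only when $t=N$. The laws of the log under the two signs are at total variation distance at most
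$$2n_0\beta^{-N}+\frac{4n_0^2}{W\alpha_*}.$$
For $n_0\le\beta^N/8$ and large $W$, this is less than $1/3$. No learner can then recover $\sigma$ with probability $2/3$ on every instance.

**Choice of parameters.** For part 1, take $\beta=2$, $u_1=\lfloor C/260\rfloor$ and the largest admissible $N$. If the horizon is the binding constraint, then $2^N/8\ge2^{H/2-5}$. Otherwise, since $\log\frac1{20\epsilon}\ge\frac12\log\frac1\epsilon$ and $q\ge8$,
$$2^N/8\ge\tfrac1{16}\,\epsilon^{-(q\log2)/2}\ge\epsilon^{-q/4}.$$
The inequality $4^x\ge2e^x$ for $x\ge2$ gives $u_j\ge2\,\mathrm{tw}_{j-1}(u_1/2)$ by induction. Hence $q/4\ge\mathrm{tw}_{k-2}(u_1/4)\ge\mathrm{tw}_{k-2}(C/1200)$.

For part 2, take $u_1=8$, $\beta=\lfloor\sqrt{C/520}\rfloor$ and $N=k-1$, which is admissible because $q\ge k$. The map $(t,y)\mapsto k-t$ is a visible counter. ∎

### B.2 Proof of Lemma 4.2

We may assume that $Z=\int\Delta^p\,dm>0$. Draw $X_0$ from the probability measure $m_p=\Delta^pm/Z$, and generate $X_1,X_2,\dots$ with $K$. Missing mass goes to a cemetery state, where $\Delta=0$. Put $Y=\Delta(X_1)/\Delta(X_0)$.

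The claim is that $\mathbb EY\le1-1/(4p)$. Suppose otherwise. We show that $\Delta(X_k)>0$ with positive probability, which contradicts $mK^k=0$.

**Large falls are rare under $m_p$.** Define
$$a=p\,\mathbb E(Y-1)_+,\qquad \omega=\max_{w>0}\ w\,\mathbb P(Y^p\ge w).$$
Since $p\ge2$,
$$a=\int_1^\infty\mathbb P(Y^p\ge w)\,w^{1/p-1}\,dw\le\omega\int_1^\infty w^{1/p-2}\,dw\le2\omega .$$
Our supposition gives $p\,\mathbb E(1-Y)_+\le a+1/4$. For $0<u\le p$ we have $1-e^{-u/p}\ge u/(2p)$, so Markov's inequality yields
$$\mathbb P(Y^p<e^{-u})\le\frac{2a+1/2}u .$$

If $a\ge1/4$, then $\omega\ge1/8$. If $a<1/4$, the last display with $u=2$ gives $\omega\ge e^{-2}/2$. In both cases $\omega\ge1/16$, and therefore
$$\mathbb P(Y^p<e^{-u})\le\frac{12\,\omega}u\qquad(0<u\le p).\tag{5}$$

**Thresholds.** Set $U_0=0$, and for $j\ge1$ let
$$u_j=12\Lambda\,2^je^{U_{j-1}},\qquad U_j=U_{j-1}+u_j .$$
Then $2U_1=48\Lambda$. For $j\ge1$ we have $U_j\ge12\Lambda2^j\ge24$, and so
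$$2U_{j+1}\le6U_je^{U_j}\le e^{2U_j}.$$
Hence $u_j\le\mathrm{tw}_{j-1}(48\Lambda)\le p$ for all $j\le k-1$.

**The chain survives.** Let $w$ attain the maximum that defines $\omega$. Consider the events
$$A_1=\{Y^p\ge w\},\qquad A_{j+1}=A_j\cap\{\Delta(X_{j+1})^p\ge e^{-u_j}\Delta(X_j)^p\}.$$
We have $\mathbb P(A_1)=\omega/w>0$. On $A_j$,
$$0<\Delta(X_0)^p\le w^{-1}e^{U_{j-1}}\Delta(X_j)^p .$$
Inserting this bound into the law of $X_0$ gives, for every $x$,
$$\mathbb P(A_j,\ X_j=x)\le\frac{e^{U_{j-1}}}w\cdot\frac{\Delta(x)^p}Z\,(mK^j)(x)\le\frac{\Lambda e^{U_{j-1}}}w\,m_p(x).$$
By the Markov property and (5), for $1\le j\le k-1$,
$$\mathbb P(A_j\setminus A_{j+1})\le\frac{\Lambda e^{U_{j-1}}}w\cdot\frac{12\,\omega}{u_j}=2^{-j}\,\mathbb P(A_1).$$
These probabilities sum to less than $\mathbb P(A_1)$. Thus $\mathbb P(A_k)>0$, and $\Delta(X_k)>0$ on $A_k$. ∎

### B.3 Proof of Theorem 6.1

Substituting the parameters of Appendix A shows that the stated $n_0$ meets the requirement of Lemma C.3. In case (a), this uses $112^2k^6C^4p^4\le p^{10}\le8^p$. We work on the event of that lemma.

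By Lemma C.4, the algorithm stops in some round $t$. Write $(g,f)=(g_t,f_t)$, and set
$$\Delta=(g-f)_+,\qquad v=v_{g,f},\qquad K=K_g,\qquad Z=\int\Delta^p\,dm .$$
Lemmas C.2 and C.4 provide a function $\xi\ge0$ with
$$v\le J_g\Delta+\xi,\qquad \int\xi\,d\nu\le9k\eta.\tag{6}$$

**The selected pair agrees on departures.** Let $\psi\in\Psi$ vanish outside $\{g>f\}$. We have $g-f=\mathcal E_g-\mathcal E_f+P(V_g-V_f)$. Combining this with (E1) and (6) gives
$$\int\psi\,\Delta\,dm\le4\eta+\int\psi\,Pv\,dm\le\int\psi\,K\Delta\,dm+13k\eta.\tag{7}$$
We claim that
$$Z\le13k\,\Gamma\eta.\tag{8}$$

*Case (a).* Take $\psi=\Delta^{p-1}$ in (7). Lemmas C.1 and 4.2, with $\Lambda=kC$, give $Z/(4p)\le13k\eta$.

*Case (b).* Let $Z_j$ be the contribution to $Z$ from rows with counter value $j$. Restricting the weight to these rows and applying Lemma C.1 gives $Z_j\le C\sum_{i<j}Z_i+13k\eta$. Induction on $j$ proves (8).

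*Case (c).* By completeness, the indicators of $\{\mathcal E_f>0\}$ and $\{\mathcal E_f<0\}$ on $\mathcal U$ belong to $\Psi$. Hence $\int|\mathcal E_f|\,dm\le4\eta$, and likewise for $g$. On $\mathcal U$ we have
$$\Delta\le K\Delta+|\mathcal E_g|+|\mathcal E_f|+P\xi .$$
Iterating and using Lemma C.1 gives $Z\le kC(8\eta+9k\eta)$, which implies (8).

**All survivors agree.** The map $x\mapsto\min(1,x)^p$ is $p$-Lipschitz on $[0,\infty)$. By (6) and Jensen's inequality, $v^p\le J_g(\Delta^p)+p\xi$. Lemma C.1 then gives $\int v^p\,d\nu\le kCZ+9pk\eta$. The pair $(g,f)$ maximizes the empirical disagreement, so by (E2),
$$\int v_{g',f'}^p\,d\nu\le kCZ+9pk\eta+\eta\qquad\text{for all }g',f'\in\mathcal V_t.\tag{9}$$

Recall that $Q^\star\in\mathcal V_t$, and let $\Delta_\star=(g-Q^\star)_+$. By (E1) with the weight $\psi_{g,Q^\star}$, and then the inequalities of Young and Jensen,
$$\int\Delta_\star^p\,dm\le2\eta+\int\psi_{g,Q^\star}\,Pv_{g,Q^\star}\,dm\le2\eta+\frac{p-1}p\int\Delta_\star^p\,dm+\frac1p\int v_{g,Q^\star}^p\,d\nu .$$
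Together with (8) and (9), this yields
$$\max\Bigl\{\int\Delta_\star^p\,dm,\ \int v_{Q^\star,g}^p\,d\nu\Bigr\}\le28k^2C\Gamma p\,\eta=\frac{(\epsilon/4k)^p}C.\tag{10}$$

**Value of the output.** Let $\ell=V^\star-V^{\pi_g}$. Consider the $g$-segment from $s$, with reward $R_{\rm seg}$ and exit row $X$. Then $V^{\pi_g}(s)=\mathbb E[R_{\rm seg}+Q^{\pi_g}(X)]$, and $Q^\star-Q^{\pi_g}=P\ell$. The second inequality of Lemma C.2 therefore gives
$$\ell\le v_{Q^\star,g}+\xi+J_g\Delta_\star+J_gP\ell .$$

Unroll this from $s_1$. Under $\pi_g$, the exits of segments form a measure of mass at most $k$ that is dominated by $Cm$. The starts of segments form a measure of mass at most $k+1$ that is dominated by $C\nu$. Hölder's inequality, (6) and (10) give
$$\ell(s_1)\le(2k+1)\frac\epsilon{4k}+9kC\eta\le\epsilon .$$

**Queries.** The algorithm samples at most $TLH(L'+1)$ transitions, all at supported rows. Each costs at most $1/p_{\min}$ queries in expectation. ∎

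### B.4 Proof of Theorem 6.3

**Upper bound.** Treat every row as unsupported, and let $m=d^\mu/|d^\mu|$. The proof of Lemma C.1 gives $mK_g^k=0$ and $mK_g^j\le kCm$. Set $p=\mathrm{tw}_{k-2}(48kC)$ and $\eta=(\epsilon/2k)^p/(16pkC)$.

Run the screening step on $O(\eta^{-2}\log(|\mathcal F|/\delta))$ transitions, and return $\pi_f$ for any survivor $f$. With probability at least $1-\delta$, property (E1) holds. For any two survivors $g$ and $f$, the function $\Delta=(g-f)_+$ then satisfies
$$\int\Delta^p\,dm\le4\eta+\int\Delta^{p-1}K_g\Delta\,dm .$$
Lemma 4.2 gives $\int\Delta^p\,dm\le16p\eta$. By the performance difference identity and greediness,
$$V^\star(s_1)-V^{\pi_f}(s_1)\le\sum_{i=1}^k\mathbb E^{\pi_f}\bigl[(Q^\star-f)_+(s_i,\pi^\star(s_i))+(f-Q^\star)_+(s_i,\pi_f(s_i))\bigr].$$
Each of the $2k$ row distributions here is dominated by $kCm$. By Hölder's inequality, the sum is at most $2k(16pkC\eta)^{1/p}=\epsilon$.

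**Lower bound.** Use the construction of Appendix B.1 with $k-1$ types, $\beta=2$ and $u_1=\lfloor\sqrt C/520\rfloor$, so that $4R^2\le C$. Remove the stage labels, waiting states and gates. Pay each outcome reward on the transition that ends the episode. Episodes then have at most $k$ steps.

Let $a(z,j)=M(z)\alpha_j(z)$, and let $\mathsf K$ be the kernel of the treat action on cell–type pairs. Neither depends on $\sigma$. The coverage calculation gives $a\sum_{i\ge0}\mathsf K^i\le Ra$.

Put $\vartheta=1/(2R)$. Let *enter* draw a cell and type from $(a-\vartheta a\mathsf K)/Z_0$, and then a uniform state of that type. This is a probability distribution for a normalizer $Z_0\in[1/2,1]$. Let $\mu$ be uniform at $s_1$ and treat with probability $\vartheta$ elsewhere.

By telescoping, the occupancy of $\mu$ on cell–type pairs is $a/(2Z_0)$. That of any policy is at most $Ra/Z_0$. The concentrability coefficient is therefore at most $2R/\vartheta=4R^2\le C$.

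Sampled treat rows still have type proportions $\alpha_j(z)$. The skeletons of all other transitions have laws independent of $\sigma$, and $Q^\star$ still depends only on $\sigma$. The indistinguishability argument thus applies unchanged. Taking $N=\lfloor q\log\frac1{20\epsilon}\rfloor$, now with $q=u_{k-2}$, shows that more than $\epsilon^{-\mathrm{tw}_{k-3}(u_1/4)}$ transitions are necessary. ∎

## Appendix C. Technical Lemmas

**Lemma C.1 (Coverage of the departure kernel).** *For every $g\in\mathcal F$,*
$$mK_g^k=0,\qquad \sum_{j\ge1}mK_g^j\le(k-1)Cm,\qquad \nu J_g\le kCm .$$
*If there is a visible counter and $m^{(j)}$ is the part of $m$ with counter value $j$, then $m^{(j)}K_g\le C\sum_{i<j}m^{(i)}$.*

*Proof.* Write $m=\sum_{i=1}^km_i$, where $m_i$ is the sub-probability law of the $i$th departure of $\mu$. Consider the policy that follows $\mu$ through its $i$th departure and then switches to $\pi_g$. Its $(i+j)$th departure has law $m_iK_g^j$. This vanishes for $i+j>k$ by Assumption 3, and $\sum_{j\ge1}m_iK_g^j\le Cm$ by Assumption 2. Summing over $i\le k-1$ proves the first two claims.

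The third follows because $J_g(s_1,\cdot)\le Cm$. For the last, switch at the departure with counter value $j$, which occurs at most once. ∎

Define the sets of supported rows with large residual by
$$B_f=\{x\notin\mathcal U:|\mathcal E_f(x)|>2\tau\},\qquad B_f'=\{x\notin\mathcal U:|\mathcal E_f(x)|>4\tau\}.$$
Let $w_{g,f}(s)$ be the probability that the $g$-segment from $s$ meets $B_g'\cup B_f'$.

**Lemma C.2 (Propagation along a segment).** *Let $\xi=w_{g,f}+2\eta$. Let $X$ be the exit row of the $g$-segment from $s$, and let $R_{\rm seg}$ be the reward collected before it. Functions of $X$ are taken to be zero if the episode ends first. Then*
$$v_{g,f}(s)\le\mathbb E\,(g-f)_+(X)+\xi(s),\qquad V_g(s)\le\mathbb E[R_{\rm seg}+g(X)]+\xi(s).$$

*Proof.* Let $x=(s,\pi_g(s))$. Then $V_g(s)=g(x)$ and $(V_g-V_f)(s)\le(g-f)(x)$. If $x$ is supported and lies outside $B_g'\cup B_f'$, then
$$(g-f)(x)\le P(V_g-V_f)(x)+8\tau,\qquad g(x)\le r(x)+PV_g(x)+4\tau .$$
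Iterate until the segment ends or first meets $B_g'\cup B_f'$. In the latter case, bound $g-f$ and $g$ by one. Both claims follow because $8\tau H=2\eta$, and because the rewards, $g$ and $(g-f)_+$ are nonnegative. ∎

Let $\kappa(s)=\sum_{x\notin\mathcal U}\max_\pi\mathbb P^\pi(\text{visit }x\mid s)$, and call $s$ *heavy* if $\kappa(s)>\bar\kappa$. Let $\mathsf Q_t$ be the measure on $g_t$-segments whose starting state is distributed as $\widehat\nu$. Its total mass is $|\widehat\nu|$.

**Lemma C.3 (Concentration).** *Suppose that $n_0\ge c_0k^2\eta^{-2}\log(|\Psi||\mathcal F|/\delta)$. With probability at least $1-\delta$, the following hold.*

- **(E1)** *$Q^\star\in\mathcal V_1$, and $|\int\psi\,\mathcal E_f\,dm|\le2\eta$ for all $f\in\mathcal V_1$ and $\psi\in\Psi$.*
- **(E2)** *$|\int u\,d\widehat\nu-\int u\,d\nu|\le\eta/2$ whenever $u$ is some $v_{g,f}^p$, some $w_{g,f}$, or the indicator of the heavy states.*
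- **(E3)** *Every residual estimate has error at most $\tau$.*
- **(E4)** *In each round, if $\mathsf Q_t(\text{meets }B_f)>\eta/(4T)$, then some simulated segment meets $B_f$.*
- **(E5)** *In each round, the fractions of segments that meet $B_{g_t}\cup B_{f_t}$ and $B_{g_t}'\cup B_{f_t}'$, multiplied by $|\widehat\nu|$, are within $\eta$ of the corresponding $\mathsf Q_t$-masses.*

*Proof.* The quantities behind (E1) and (E2) are averages over independent trajectories, each of which contributes a term in $[-2k,2k]$. The functions involved do not depend on the log, so Hoeffding's inequality and a union bound apply.

Conditionally on the past, each batch of segments and each batch of resampled transitions is independent and identically distributed. Hoeffding's inequality gives (E3) and (E5). For (E4), all $L$ segments miss such a set with probability at most $\exp(-L\eta/(4T(k+1)))$. A union bound over rounds, visited rows and candidates finishes the proof. ∎

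**Lemma C.4 (Termination).** *On the event of Lemma C.3, $Q^\star$ is never deleted and the algorithm stops within $T$ rounds. In the stopping round, $\xi=w_{g_t,f_t}+2\eta$ satisfies $\int\xi\,d\nu\le9k\eta$.*

*Proof.* By (E3), $Q^\star$ is never deleted, while $f$ is deleted whenever a segment meets $B_f$. Also by (E3), every flagged segment meets $B_t:=B_{g_t}\cup B_{f_t}$, and every segment that meets $B_{g_t}'\cup B_{f_t}'$ is flagged.

In a stopping round, (E5) and (E2) give $\int w_{g_t,f_t}\,d\nu\le5\eta$. Hence $\int\xi\,d\nu\le5\eta+2(k+1)\eta\le9k\eta$.

Next we bound the mass of heavy states. The measure $\nu$ is the sum of $\mathbf 1_{s_1}$ and the $k$ measures $m_iP$. For each component and each row $x$, one policy follows $\mu$ up to the corresponding time and then maximizes the probability of visiting $x$. Assumption 2 therefore gives $\int\kappa\,d\nu\le(k+1)HC_{\rm cov}$. By Markov's inequality and (E2), the heavy states have $\widehat\nu$-mass at most $\eta$.

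Suppose that none of the $T$ rounds stops. By (E5), $\mathsf Q_t(\text{meets }B_t)\ge2\eta$. For $t'>t$, both $g_{t'}$ and $f_{t'}$ survived round $t$, so (E4) gives $\mathsf Q_t(\text{meets }B_{t'})\le\eta/(2T)$. The sets $D_t=B_t\setminus\bigcup_{t'>t}B_{t'}$ are disjoint, and
$$\mathsf Q_t(\text{the start is not heavy and the segment meets }D_t)\ge\eta/2 .$$
Summing over $t$ and using disjointness gives
$$\frac{T\eta}2\le\int_{\{\kappa\le\bar\kappa\}}\kappa\,d\widehat\nu\le(k+1)\bar\kappa ,$$
which contradicts the choice of $T$. ∎
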